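# A Reflection Proof of the Sunny Side Theorem for Optimal Graph Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the maximum eigenvalue of a weighted graph Laplacian is dual to a realization problem: place the $n$ nodes in $\mathbb{R}^n$ so that the sum of their squared norms is least, subject to lower bounds on the edge lengths. Göring, Helmberg and Reiss studied this problem with positive node weights. Their Sunny Side Theorem says that, in an optimal realization, the barycenter of a node set cut off by a separator lies in the linear hull of the separator, on the same closed side of its affine hull as the origin. We give a short, elementary proof. If the barycenter lay anywhere else, one reflection would produce an optimal realization that is not centered at the origin. Reflections also yield the same authors' theorem that some optimal realization has dimension at most the tree-width plus one.

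**Keywords:** spectral graph theory, eigenvalue optimization, graph realization, separator, reflection, tree-width

**MSC:** 05C50; 90C22, 05C62, 52C25

## 1 Introduction

Consider a simple graph $G=(N,E)$ on $N=\{1,\dots,n\}$ with node weights $s_i>0$ and edge lengths $l_{ij}>0$. A *realization* $V=[v_1,\dots,v_n]$ assigns a vector to each node. We are concerned with the optimal solutions of

$$
\begin{array}{rll}
\text{minimize} & f(V):=\sum_{i\in N}s_i\|v_i\|^2\\[2pt]
\text{subject to} & \|v_i-v_j\|\ge l_{ij} & \text{for } ij\in E,\\
& v_i\in\mathbb{R}^n & \text{for } i\in N.
\end{array}
\tag{1}
$$

Göring, Helmberg and Reiss [2] introduced (1) as a counterpart to the realization problem of [3] for Fiedler's absolute algebraic connectivity [1]. For unit weights and lengths it is, up to scaling, the semidefinite dual of minimizing the maximum Laplacian eigenvalue over nonnegative edge weights of fixed sum. Later work on such dual realizations includes [6, 7].

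The central structural result of [2] is the Sunny Side Theorem (Theorem 4 below). The only earlier proof we know is the original one; we refer throughout to the preprint version of [2]. That proof replaces $f$ by a weighted variance and decomposes the variance over three clusters of nodes. After treating degenerate cases, it brings the realization into a normal position, rotates one cluster about the separator, expands the change in variance, and lets the angle tend to zero.

We keep the idea of moving one side of the separator rigidly, but use a single reflection, in a hyperplane that would witness the failure of the theorem. A reflection changes the squared norm by an affine function, so its effect on $f$ can be read off from the barycenter of the reflected nodes. The variance identities, the normal position, the case distinction and the limit computation all disappear. No duality or Lagrange multipliers are needed. The only result we use without proof is that a point outside a closed convex set can be strictly separated from it by a hyperplane.

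The ingredients are familiar. Reflecting part of a framework in a hyperplane through a separator is a standard device in rigidity theory, see Hendrickson [4]. A separating hyperplane followed by a folding of the realization appears in the proof of the Separator-Shadow Theorem in [3]. Our contribution is to show that one partial reflection proves the Sunny Side Theorem in full.

The same device proves the tree-width bound of [2] (Theorem 7) without constructing bases or tracking the dimensions of bags. For that bound another short proof is already available, through the Gram dimension of Laurent and Varvitsiotis [5, Lemmas 2 and 3]. Both earlier proofs align parts of the graph by orthogonal maps. Ours is a variant of that idea, and we claim no saving in length over [5].

Section 2 contains two short observations and Section 3 states the theorems. Their proofs follow in Sections 4 and 5.

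For nonempty $A\subseteq N$ we write $V_A:=\{v_i:i\in A\}$ and denote the weight and the barycenter of $A$ by

$$
\bar s(A):=\sum_{i\in A}s_i,\qquad \bar v(A):=\frac1{\bar s(A)}\sum_{i\in A}s_iv_i .
$$

Norms are Euclidean, and $\operatorname{lin}$, $\operatorname{aff}$ and $\operatorname{cone}$ stand for the linear, affine and convex conic hull. The *dimension* of $V$ is $\dim\operatorname{lin}(V_N)$.

## 2 Basic properties of optimal realizations

The minimum in (1) is attained, since the feasible set is nonempty and closed and $f$ has compact sublevel sets. Admitting vectors from a larger Euclidean space does not lower the minimum, because $n$ vectors span at most $n$ dimensions.

The first observation is [2, Observation 2].

**Observation 1** *Every optimal solution $V$ of (1) satisfies $\bar v(N)=0$.*

**Proof.** Subtracting $\bar v(N)$ from every $v_i$ preserves all distances and lowers $f$ by $\bar s(N)\|\bar v(N)\|^2$. ■

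**Definition 2** *An edge $ij$ is* active *in a feasible realization $V$ if $\|v_i-v_j\|=l_{ij}$. The* active subgraph *$G_{V,l}$ consists of all nodes and the active edges.*

Problem (1) is convex in the Gram matrix $V^\top V$, so inactive constraints can be omitted, as is remarked in [2]. Here is the standard argument in terms of vectors.

**Observation 3** *If $V$ is optimal for $G$, then it is also optimal for $G_{V,l}$, with the same weights and lengths.*

**Proof.** Suppose that $V'$ is feasible for $G_{V,l}$ and $f(V')<f(V)$. For $0<t<1$ put $u_i:=(\sqrt{1-t}\,v_i,\sqrt t\,v_i')\in\mathbb{R}^{2n}$. Then

$$
\|u_i-u_j\|^2=(1-t)\|v_i-v_j\|^2+t\|v_i'-v_j'\|^2 .
$$

This is at least $l_{ij}^2$ on the active edges, and also on the other edges if $t$ is small. For such $t$ the realization $U=[u_1,\dots,u_n]$ satisfies all distance constraints of $G$. But $f(U)=(1-t)f(V)+tf(V')<f(V)$, a contradiction. ■

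## 3 Main results

Both theorems of this section are due to Göring, Helmberg and Reiss. We state them in their original generality.

**Theorem 4 (Sunny Side, [2, Theorem 9])** *Let $V$ be an optimal solution of (1) for a graph $G$ with data $s>0$ and $l>0$. Let $A,S\subseteq N$ be nonempty and disjoint, and suppose that every active edge with exactly one end in $A$ has its other end in $S$. Then*

$$
\bar v(A)\in\mathcal S:=\operatorname{aff}(V_S)-\operatorname{cone}(V_S).
$$

**Remark 5** The set $\mathcal S$ consists of the combinations $\sum_{j\in S}\mu_jv_j$ with real coefficients satisfying $\sum_{j\in S}\mu_j\le1$. If $0\in\operatorname{aff}(V_S)$, this is all of $\operatorname{lin}(V_S)$. Otherwise it is the closed half of $\operatorname{lin}(V_S)$ that is bounded by $\operatorname{aff}(V_S)$ and contains the origin, the "sun". In particular, $\mathcal S$ is closed and convex.

The second theorem bounds the dimension needed for optimality.

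**Definition 6** *A* tree-decomposition *of $G$ consists of a tree $T$ and* bags *$N_t\subseteq N$, $t\in T$, such that every node and every edge of $G$ lies in some bag, and for each $i\in N$ the set $\{t:i\in N_t\}$ is connected in $T$. The* tree-width *$\operatorname{tw}(G)$ is the least $k$ for which there is a tree-decomposition whose bags have at most $k+1$ nodes each.*

**Theorem 7 ([2, Theorem 12])** *For every graph $G$ and all data $s>0$ and $l>0$, problem (1) has an optimal solution of dimension at most $\operatorname{tw}(G)+1$. If $\operatorname{tw}(G)=1$, it has one of dimension at most $1$.*

Graphs attaining the bound are given in [2, Example 15]; we do not repeat that construction. The case of tree-width one rests on the first assertion of [2, Theorem 13], which we include with the argument given there.

**Observation 8** *If $G$ is bipartite, then (1) has an optimal solution of dimension at most $1$.*

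**Proof.** Take an optimal $V$ and a unit vector $h$. Move $v_i$ to $\|v_i\|h$ on one color class and to $-\|v_i\|h$ on the other. This preserves $f$, and each edge $ij$ now has length $\|v_i\|+\|v_j\|\ge\|v_i-v_j\|$. ■

## 4 Proof of Theorem 4

**Proof.** By Observation 3 we may replace $G$ by $G_{V,l}$. Then every edge lies within $A\cup S$ or within $N\setminus A$.

Suppose that $\bar v(A)\notin\mathcal S$. Since $\mathcal S$ is closed and convex, there is a unit vector $h$ with $h^\top x<h^\top\bar v(A)$ for all $x\in\mathcal S$. Being bounded above on the affine space $\operatorname{aff}(V_S)\subseteq\mathcal S$, the function $h^\top x$ has a constant value $\beta$ there. Moreover $\beta\ge 0$, because $\mathcal S$ contains $-\tau v_j$ for all $j\in S$ and $\tau\ge0$. Thus

$$
h^\top v_j=\beta\quad\text{for } j\in S,\qquad 0\le\beta<h^\top\bar v(A).
\tag{2}
$$

The reflection $\rho$ in the hyperplane $\{x:h^\top x=\beta\}$ satisfies

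$$
\rho(x)=x-2(h^\top x-\beta)h,\qquad \|\rho(x)\|^2=\|x\|^2-4\beta(h^\top x-\beta).
\tag{3}
$$

Put $v_i':=\rho(v_i)$ for $i\in A$ and $v_i':=v_i$ otherwise. As $\rho$ fixes $V_S$ pointwise, distances within $A\cup S$ and within $N\setminus A$ are unchanged, so $V'$ is feasible. By (2), the number $\delta:=\bar s(A)\,(h^\top\bar v(A)-\beta)$ is positive. Summing (3) over the nodes of $A$ with weights $s_i$ gives

$$
\sum_{i\in N}s_iv_i'=\sum_{i\in N}s_iv_i-2\delta h,\qquad f(V')=f(V)-4\beta\delta\le f(V).
$$

Hence $V$ and $V'$ are both optimal but have different barycenters. This contradicts Observation 1. ■

**Remark 9** A rotation about the separator needs two directions perpendicular to $\operatorname{aff}(V_S)$, whereas the reflection needs no spare dimension. The dimension of the ambient space and the form of the constraints entered only through Observation 3. That step is unnecessary if every edge of $G$ leaving $A$, active or not, ends in $S$. Under this assumption the same proof applies to every global minimizer of $f$ in a prescribed space $\mathbb{R}^d$, under any constraints that depend only on the lengths of the edges.

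## 5 Proof of Theorem 7

We give each bag a normal vector and reflect until all the normals agree.

**Proof.** Graphs of tree-width one are forests, so Observation 8 gives the second assertion. For the first, take an optimal $V$ of least dimension, put $\mathcal L:=\operatorname{lin}(V_N)$, and suppose that $\dim\mathcal L>\operatorname{tw}(G)+1$. Fix a tree-decomposition with bags of size at most $\operatorname{tw}(G)+1$. For each $t\in T$ we can then choose a unit vector $h_t\in\mathcal L$ orthogonal to $V_{N_t}$.

Let $tt'$ be an edge of $T$ with $h_t\ne h_{t'}$. The reflection $\rho$ in the hyperplane $(h_t-h_{t'})^\perp$ maps $\mathcal L$ to itself, exchanges $h_t$ and $h_{t'}$, and fixes $v_i$ for $i\in N_t\cap N_{t'}$. Let $T'$ be the component of $T-tt'$ containing $t'$. Apply $\rho$ to every $h_r$ with $r\in T'$ and to every $v_i$ with $i\in\bigcup_{r\in T'}N_r$.

A node that occurs in bags on both sides of $tt'$ belongs to $N_t\cap N_{t'}$ and does not move. So each bag, together with its normal, is either reflected as a whole or left unchanged. Norms and edge lengths are therefore preserved, the realization stays optimal, and each $h_r$ stays orthogonal to its bag. The number of edges of $T$ whose ends have different normals drops by one.

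After finitely many such steps all normals equal one unit vector $h\in\mathcal L$. The resulting optimal realization lies in $\mathcal L\cap h^\perp$, contrary to the minimality of $\dim\mathcal L$. ■
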